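# Two-Sided Bounds on Zero-Delay Rate Distortion via Smoothing for Vector Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the operational zero-delay rate distortion function (RDF) of a $p$-dimensional Gauss–Markov source under mean-squared error (MSE) and its nonanticipative RDF (NRDF). Stavrou, Østergaard and Charalambous placed this gap between $0$ and about $0.254r+1$ bits, where $r$ counts the active dimensions. We bound it from both sides by means of an effective dimension $V\le r$, computed from the Kalman smoother of the optimal test channel. For controllable sources whose NRDF program attains its minimum, deterministic codes with history-dependent prefix codebooks achieve a gap of at most $\frac12\log_2(1+V)+3.05$ bits. For sources with nonsingular noise covariance we prove a converse with the same leading term, provided that an explicit parameter $\Theta$ is at least $\ln^3(3+V)$. The two bounds differ by an absolute constant if $\Theta$ also exceeds a memory parameter. In particular, for $N$ independent copies of any source with nonsingular noise, at any distortion requiring positive rate, the gap is within an absolute constant of $\frac12\log(NV)$ for all large $N$. For sources with i.i.d. AR(1) components, the gap is bounded once $\Theta\le\lceil\ln(1+p)\rceil^{-2}$. This yields a sharp transition for a standard random walk with distortion $p^\alpha$ per component. The gap is $\frac{1-\alpha}2\log p+O(1)$ for fixed $0\le\alpha<1/3$, and it tends to zero for $\alpha>1/3$ when scheduled silence is free.

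## I. Introduction

A block source code approaches the classical RDF by waiting for many samples before it describes any of them. Remote estimation and feedback control do not permit this, since each sample must be reproduced before the next arrives. The least rate under this constraint is the operational zero-delay RDF. Its usual computable lower bound is the NRDF, which Gorbunov and Pinsker [2] studied for Gaussian sources and Tanaka *et al.* [3] expressed as a semidefinite program.

Dithered quantization shows that the NRDF is not far from achievable. Derpich and Østergaard [4] treated scalar sources, and [5], [6] treat the related control problem. For vector Gauss–Markov sources, Stavrou, Østergaard and Charalambous [1, Theorem 5 and Corollary 2] proved that the gap lies between $0$ and $\frac r2\log_2\frac{\pi e}6+1$ bits. Their lattice version, with good lattices [7], gives $O(\log r)$. Kostina and Hassibi [8] obtained $O(\log p)$ without dither at high rates. Recently, Atay, Chandrasekaran and Kostina [9] used the strong functional representation lemma [10] to bound the gap for general systems by $\log_2(R+3.4)+2+1/n$ bits, where $R$ is the NRDF in bits at horizon $n$. In these bounds the converse is the NRDF or a lower bound on it, so they do not determine how much of the gap is real.

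Stronger converses are known at high resolution [11], [12]. Redundancies of one half of a logarithm are familiar in memoryless source coding [13] and channel simulation [14]. Flamich *et al.* [15] characterize one-shot lossy coding within a constant by an optimization over all test channels. For a source with memory there is an additional difficulty: each quantizer shapes the conditional law seen by the next, and that law need not be Gaussian.

We obtain the following results.

1. A nonasymptotic lower bound on the gap, with leading term $\frac12\log(1+V)$, for sources with nonsingular noise that satisfy an explicit condition (Theorem 1). Neither stability nor high resolution is required.
2. An upper bound of $\frac12\log_2(1+V)+3.05$ bits under the standing assumptions of §II (Theorem 2).
3. The gap within an absolute constant for sufficiently many independent copies of any source with nonsingular noise and positive NRDF (Corollary 2).
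4. For i.i.d. AR(1) components, a proof that the condition in Theorem 1 is sharp up to powers of $\log p$ (Theorem 3).

The code in Theorem 2 uses known parts: the layered representation of Gaussian noise [16], [17], the Poisson functional representation [10], and the index weights of [15]. What we add is the analysis across time, which leads to the smoother. The converse uses the Gaussian case of Talagrand's convolution conjecture, proved by Eldan and Lee [18] and Lehec [19]. Their idea of perturbing along a gradient also underlies our multiscale argument for long memory.

§II states the problem and §III defines $V$. §IV and §V give the lower and upper bounds, §VI gives examples, and §VII concludes. The longer proofs are in the appendices.

**Notation.** From here on, rates and lengths are in nats unless bits are named. We write $\mathbb H$, $h$ and $\mathbb D$ for entropy, differential entropy and relative entropy, and $\varphi_K$ for the density of $\mathcal N(0,K)$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Constants in an unsubscripted $O(\cdot)$ are also absolute.

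## II. Problem Statement

The $\mathbb R^p$-valued source is

$$x_{t+1}=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,W),\quad W=BB^\top,$$

where the $w_t$ are i.i.d. and independent of the zero-mean Gaussian vector $x_0$.

At time $t$ the encoder emits a binary word $z_t=f_t(x_0,\dots,x_t)$ of length $l_t$. The decoder forms $y_t$ from $z_0,\dots,z_t$. The word $z_t$ belongs to a prefix-free codebook, which may depend on earlier words, as in [9]. Remark 1 treats codebooks fixed in advance. A codebook consisting only of the empty word costs nothing.

**Problem 1** (Operational zero-delay RDF). For $D>0$, find

$$R^{\rm op}_{\rm ZD}(D)=\inf\ \limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E\,l_t$$

over all codes with $\limsup_n\frac1{n+1}\sum_{t=0}^n\mathbb E|x_t-y_t|^2\le D$.

The NRDF is given by [1, Theorem 3], [3]

$$R^{\rm na}(D)=\min_{0\prec\Pi\preceq\Lambda,\ \operatorname{tr}\Pi\le D}\ \frac12\ln\frac{\det\Lambda}{\det\Pi},\qquad\Lambda=A\Pi A^\top+W.\tag{1}$$

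We assume throughout that $(A,B)$ is controllable and that the minimum is attained. Both hold when $W\succ0$. We fix a minimizer $\Pi$, abbreviate $R=R^{\rm na}(D)$, and study the gap

$$\Gamma(D)=R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)\ge0.$$

## III. An Effective Dimension via Kalman Smoothing

Put $J=\Pi^{-1}-\Lambda^{-1}$ and $F=\Pi A^\top\Lambda^{-1}$. The number of active dimensions is $r=\operatorname{rank}J$. Write $J=M^\top M$ with $M\in\mathbb R^{r\times p}$. The optimal test channel is the Kalman filter

$$k_t=x_t-Ay_{t-1},\qquad u_t=Mk_t+v_t,\qquad y_t=Ay_{t-1}+\Pi M^\top u_t,\tag{2}$$

with i.i.d. $v_t\sim\mathcal N(0,I_r)$. In steady state, $k_t$ has covariance $\Lambda$, the error $e_t=x_t-y_t$ has covariance $\Pi$, and the $u_t$ are i.i.d. with $h(u_t)-h(v_t)=R$.

By the smoothing recursion [20], the error covariance after $j$ further observations satisfies $\Sigma_0=\Pi$ and $\Sigma_{j+1}=\Pi+F(\Sigma_j-\Lambda)F^\top$.

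**Definition 1** (Effective dimension). Let $\Sigma=\lim_j\Sigma_j$ and

$$V=\operatorname{tr}(J\Sigma).$$

If $W\succ0$, also put

$$T=\lambda_{\max}(W^{-1}\Lambda),\quad\kappa=\lambda_{\max}(\Pi^{-1}\Sigma),\quad\tau=\kappa T,\quad\Theta=\min\Big\{\frac V{\tau^2},\frac{V^2}{p\kappa\tau}\Big\}.$$

The number $\tau\ge1$ bounds the correlation time of the smoothing error; see (13).

**Lemma 1** (Basic properties). The matrices $F$ and $A_c=A\Pi\Lambda^{-1}$ are stable, so $\Sigma$ is the unique solution of $\Sigma=\Pi+F(\Sigma-\Lambda)F^\top$. Moreover,

$$V\le\operatorname{tr}(J\Pi)\le\min\{r,2R\}.$$

*Proof.* We have $A_c=A-A\Pi J$ and $\Lambda=A_c\Lambda A_c^\top+A\Pi J\Pi A^\top+W$. A left eigenvector of $A_c$ with eigenvalue of modulus at least one must therefore annihilate $A\Pi J$ and $B$. It is then a left eigenvector of $A$, contradicting controllability. The matrix $F^\top$ is similar to $A_c$.

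Induction gives $\Sigma_j\preceq\Pi$, so $V\le\operatorname{tr}(J\Pi)=\sum_i(1-\mu_i)$, where $\mu_i\in(0,1]$ are the eigenvalues of $\Lambda^{-1}\Pi$. Exactly $r$ terms are nonzero, and $1-\mu_i\le\min\{1,-\ln\mu_i\}$. ∎

## IV. A Lower Bound on Problem 1

**Theorem 1** (Lower bound). There is an absolute constant $c_1$ with the following property. If $W\succ0$ and

$$\Theta\ge\ln^3(3+V),\tag{3}$$

then

$$\Gamma(D)\ge\frac12\ln(1+V)-c_1\Big(1+\frac{\ln\tau}{\ln\Theta}\Big).$$

*Proof.* See Appendices A and B. ∎

The excess rate of a code bounds the relative entropy between the posterior of the source path and a Gaussian smoothing posterior. We split this relative entropy by revealing noisy copies of the path with decreasing noise variance. Between variances $1$ and $1/\tau$, the posterior is thin in one direction per time step, which contributes $\frac12\ln\tau$. At variance $1/\tau$, the boundary of the current quantizer cell contributes $\frac12\ln(V/\tau)$.

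Only the entropy of the messages enters the proof. The bound therefore also holds if they are entropy coded with arbitrary delay.

## V. An Upper Bound on Problem 1

**Theorem 2** (Upper bound). Under the assumptions of §II,

$$\Gamma(D)\le\frac12\ln(1+V)+c_0,\qquad c_0=\frac12\ln(8\pi e).$$

The constant $c_0$ is less than $3.05$ bits.

*Proof.* See Appendix C. ∎

**Corollary 1** (Two-sided bounds). Suppose that $W\succ0$ and (3) holds. Then $\Gamma(D)=(\frac12+o(1))\ln V$ as $V\to\infty$, uniformly over sources and distortions. If also $\Theta\ge\tau$, then

$$-2c_1\le R^{\rm op}_{\rm ZD}(D)-R^{\rm na}(D)-\frac12\ln(1+V)\le c_0.\tag{4}$$

*Proof.* Combine Theorems 1 and 2. Condition (3) gives $\tau\le\sqrt V$ and $\ln\Theta\ge3\ln\ln(3+V)$. ∎

**Corollary 2** (Independent copies). Suppose that $W\succ0$ and $R^{\rm na}(D)>0$. For all sufficiently large $N$, the zero-delay RDF of $N$ independent copies of the source at total distortion $ND$ equals

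$$NR^{\rm na}(D)+\frac12\ln(NV)+O(1).$$

The $O(1)$ is absolute, while the threshold on $N$ depends on the source and on $D$.

*Proof.* The average of the diagonal blocks of a feasible matrix for the product source is feasible in (1). Hence $I_N\otimes\Pi$ satisfies the first-order optimality condition for the product. It is a minimizer because the program is convex [3].

Passing to the product multiplies $V$ and $\Theta$ by $N$ and leaves $\tau$ unchanged. Since $J\ne0$ and $\Sigma\succ0$, we have $V>0$ and $\Theta>0$. Thus (4) applies for large $N$. ∎

**Remark 1** (Codebooks fixed in advance). If the time-varying codebooks may not depend on earlier messages, Theorem 1 still applies. Theorem 2 then holds with $V$ replaced by $\operatorname{tr}(J\Pi)$, as shown in Appendix C.

**Remark 2** (Connections to existing bounds). Under either convention, Lemma 1 bounds the gap by $\frac12\ln(1+\min\{r,2R\})+c_0$. This improves [1, Theorem 5] for every $r\ge17$; for smaller $r$ the bound of [1] can be better. For the present sources it also halves the coefficient of the logarithm in [9]. It was observed in [1] that the gap per dimension vanishes in high dimension. Corollary 2 gives the exact order of this convergence for independent copies.

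## VI. Examples

### A. Sources with i.i.d. AR(1) Components

Let $A=aI$, $W=I$ and $D=pd$. Put $\lambda=a^2d+1$, and assume $d<\lambda$, so that the rate is positive. As in Corollary 2, $\Pi=dI$ is a minimizer, and $r=p$. With $\epsilon=1-d/\lambda$, direct substitution gives $T=\lambda$ and

$$\frac1\tau=1-(1-\epsilon)\Big(1-\frac1\lambda\Big)\ge\epsilon,\qquad V=\frac{p\epsilon\tau}\lambda,\qquad\Theta=\frac{p\epsilon^2}\lambda.\tag{5}$$

When $\Theta$ is small, it pays to transmit only at every $m$-th step.

**Theorem 3** (Collapse of the gap). For this family and every integer $1\le m\le1/(4\epsilon)$,

$$\Gamma(D)\le\frac34m^2\Theta+\frac1m\Big(\frac12\ln(1+p)+c_0\Big).\tag{6}$$

Moreover, for every $\epsilon$, if $\Theta\le\lceil\ln(1+p)\rceil^{-2}$, then $\Gamma(D)<4$.

*Proof.* See Appendix D. ∎

**Example 1** (Random walk). Let $a=1$ and $d=p^\alpha$ with $\alpha$ fixed. Then $V=p/(2d+1)$, $\Theta=p/(d+1)^3$ and $\tau\le d+1$. Apply Theorems 1 and 2 for $\alpha<1/3$, and (6) with $m=\lceil\ln^2p\rceil$ for $\alpha>1/3$. As $p\to\infty$,

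$$\Gamma(D)=\begin{cases}\dfrac{1-\alpha}2\ln p+O_\alpha(1),&0\le\alpha<1/3,\\[2mm] o(1),&\alpha>1/3.\end{cases}$$

The coefficient of $\ln p$ jumps from $1/3$ to $0$ at $\alpha=1/3$. The same conclusions hold for codebooks fixed in advance, since $\operatorname{tr}(J\Pi)\le2V$ and (6) holds under both conventions. Forbidding empty words would add at most one bit.

**Example 2** (Unstable source). Fix $|a|>1$. Then $\epsilon\ge1-a^{-2}$, so $\tau$ is bounded and $\Theta\ge\epsilon^2V$. Thus (4) applies whenever $V$ exceeds a constant depending on $a$. For smaller $V$, the gap is bounded by Theorem 2. Uniformly in $p$ and $d$,

$$\Gamma(D)=\frac12\ln\Big(1+\frac p{1+d}\Big)+O_a(1).$$

### B. Discussion of the Results

In Example 2 with $d\ge p$, all dimensions are active and the rate is at least $p\ln|a|$, yet the gap is bounded. Bounds in terms of $r$ or $R$ can therefore overestimate it by an unbounded amount. Example 1 with $1/3<\alpha<1$ has $V\to\infty$ and a vanishing gap, so condition (3) cannot be dropped.

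## VII. Conclusions and Future Directions

*Conclusions.* For nonsingular noise and under (3), the excess of the zero-delay RDF over the NRDF has leading term $\frac12\ln(1+V)$. If also $\Theta\ge\tau$, this term determines the rate within an absolute constant.

*Future directions.* We have not evaluated $c_1$, and the code of Theorem 2 is not computationally efficient. The converse does not cover singular $W$, which arises when higher-order AR sources are put in state-space form. For i.i.d. components, the gap remains undetermined in the window $\lceil\ln(1+p)\rceil^{-2}<\Theta<\ln^3(3+V)$.

## Appendix A: Three Gaussian Lemmas

**Lemma 2** (Moments). Let $\zeta\in\mathbb R^p$ and side information $U$ satisfy $\mathbb E\,\mathbb D(P_{\zeta|U}\|\mathcal N(0,I))\le\delta$. For a function $q$ of $U$ with $|q|\le1$, and a fixed matrix $Q$ with $\|Q\|\le1$,

$$\mathbb E(q^\top\zeta)^2\lesssim1+\delta,\qquad\mathbb E|\zeta^\top Q\zeta-\operatorname{tr}Q|\lesssim\sqrt{p(1+\delta)}+\delta.$$

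*Proof.* Apply Talagrand's inequality $W_2^2\le2\mathbb D$ [21] given $U$. It gives $\zeta=\zeta_0+\zeta_1$, where $\zeta_0$ is standard Gaussian and independent of $U$, and $\mathbb E|\zeta_1|^2\le2\delta$. Expand, and use Cauchy–Schwarz and $\operatorname{Var}(\zeta_0^\top Q\zeta_0)\le2p$. ∎

**Lemma 3** (Dissipation). Let $W\succ0$. Let $e$ have finite $\psi(0)=\mathbb D(P_e\|\mathcal N(0,\Pi))$, and let $w\sim\mathcal N(0,W)$ be independent of $e$. For $\lambda>0$ put

$$\psi(\lambda)=\mathbb D\big(P_{Ae+\sqrt\lambda w}\,\big\|\,\mathcal N(0,A\Pi A^\top+\lambda W)\big).$$

Then $\psi(1)\le(1-1/T)\psi(0)$. For $\lambda\ge1$, we also have $\psi(0)-\psi(\lambda)\le\lambda(\psi(0)-\psi(1))$.

*Proof.* After standardization, the channel $e\mapsto Ae+w$ is $\zeta\mapsto K\zeta+\mathcal N(0,I-KK^\top)$. Here $K=\Lambda^{-1/2}A\Pi^{1/2}$ and $\varrho^2=\|K\|^2=1-1/T$. If $\varrho=0$, the first claim is immediate. Otherwise this channel is the composition of the channels of the same form with matrices $\varrho I$ and $K/\varrho$. The first contracts relative entropy by $\varrho^2$, by the Gaussian logarithmic Sobolev inequality [22]. The second cannot increase it.

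The second claim follows from monotonicity of relative Fisher information (cf. [23]), which we verify. Choose coordinates with $W=I$. Put $Y_\lambda=Ae+\sqrt\lambda w$ and $C_\lambda=A\Pi A^\top+\lambda I$. Let $s_\lambda$ be the score of $Y_\lambda$, and put $\rho_\lambda=s_\lambda+C_\lambda^{-1}Y_\lambda$. De Bruijn's identity gives $\psi'(\lambda)=-\frac12\mathbb E|\rho_\lambda|^2$.

For $\lambda'>\lambda$, obtain $Y_{\lambda'}$ by adding independent noise to $Y_\lambda$. Then

$$\mathbb E[s_\lambda|Y_{\lambda'}]=s_{\lambda'},\qquad\mathbb E[Y_\lambda|Y_{\lambda'}]=Y_{\lambda'}+(\lambda'-\lambda)s_{\lambda'}.$$

Hence $\rho_{\lambda'}=C_\lambda C_{\lambda'}^{-1}\mathbb E[\rho_\lambda|Y_{\lambda'}]$. The matrix is a contraction, so $\psi$ is convex on $(0,\infty)$. Data processing gives $\psi\le\psi(0)$, so convexity extends to $[0,\infty)$. ∎

We use the following theorem of Lehec [19]. Let $\mu$ be the standard Gaussian measure and $(Q_s)$ the Ornstein–Uhlenbeck semigroup. For each $s>0$ there is a constant $\alpha_s$, independent of the dimension, such that every $f_0\ge0$ with $\int f_0\,d\mu=1$ satisfies

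$$\mu(Q_sf_0>e^u)\le\alpha_se^{-u}/\sqrt u,\qquad u>0.\tag{7}$$

**Lemma 4** (Cells versus mixtures). Let $\mu$ be Gaussian with covariance $K\succ0$. Let $\bar G$ be a mixture of Gaussian laws whose covariances are at least $K/5$. If $\mu(\mathcal S)=e^{-\imath}>0$, then

$$\mathbb D(\mu(\cdot|\mathcal S)\,\|\,\bar G)\ge\tfrac12\ln^+\imath-O(1).$$

*Proof.* We may assume that $\mu$ is standard and $\imath\ge1$. The law $\bar G$ is the convolution of a density with $\mathcal N(0,I/6)$. Thus $f=d\bar G/d\mu$ has the form $Q_sf_0$ with $e^{-2s}=5/6$.

Put $u_0=\imath-\frac12\ln\imath\ge\imath/2$. For $u\ge u_0$, (7) gives $\mu(\ln f>u\,|\,\mathcal S)\le\sqrt2\alpha_se^{u_0-u}$. Therefore $\mathbb E_\mu[\ln f|\mathcal S]\le u_0+\sqrt2\alpha_s$. The relative entropy equals $\imath-\mathbb E_\mu[\ln f|\mathcal S]$. ∎

## Appendix B: Proof of Theorem 1

Put $L=\ln(3+V)$ and $\eta=\sqrt{L/\Theta}$. By (3) and the definition of $\Theta$,

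$$\eta\le1/L,\qquad\tau^2L\le\eta^2V,\qquad p\kappa\tau L\le\eta^2V^2.\tag{8}$$

If $\Gamma(D)\ge L$, there is nothing to prove. Otherwise take any $\Delta\in(\Gamma(D),L]$ and an admissible code of rate less than $R+\Delta$. We bound $\Delta$ from below.

Give $x_0$ to the decoder, and from now on write $z^t=(x_0,z_1,\dots,z_t)$. Replace $y_t$ by $\mathbb E[x_t|z^t]$, which does not increase distortion. Put

$$e_t=x_t-y_t,\qquad k_t=x_t-Ay_{t-1},\qquad\ell_t(x)=\ln\frac{\varphi_\Pi(x-y_t)}{\varphi_\Lambda(x-Ay_{t-1})}.$$

The function $\ell_t$ is quadratic with Hessian $-J$. Its gradient at $x_t$ is

$$\beta_t=\Lambda^{-1}k_t-\Pi^{-1}e_t.$$

We write $P$ for the true law and its densities.

### Step 1: What the excess rate controls

Let $C_t=\mathbb Ee_te_t^\top$. Then $C_0=0$ and $C_t\preceq\mathbb Ek_tk_t^\top=AC_{t-1}A^\top+W$. Direct calculation gives

$$R_t:=\mathbb E\ln\frac{\varphi_\Pi(e_t)}{\varphi_\Lambda(k_{t+1})}=R+\tfrac12\operatorname{tr}\big[(A^\top\Lambda^{-1}A-\Pi^{-1})(C_t-\Pi)\big].$$

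Restrict $n$ to a sequence tending to infinity along which $\operatorname{tr}C_n\le2D$ and $\frac1{n-1}\sum_{t=1}^{n-1}C_t$ converges. The limit $C$ satisfies $0\preceq C\preceq ACA^\top+W$ and $\operatorname{tr}C\le D$. The trace term above, with $C$ in place of $C_t$, is the derivative of the objective in (1) at $\Pi$ in the feasible direction $C-\Pi$. It is nonnegative, so $\sum_{t=1}^{n-1}R_t\ge nR-o(n)$.

Let $X=(x_1,\dots,x_n)$ and define

$$G(X|z^n)=\varphi_\Sigma(e_n)\prod_{t=1}^{n-1}\frac{\varphi_\Pi(e_t)\,\varphi_W(x_{t+1}-Ax_t)}{\varphi_\Lambda(k_{t+1})}.\tag{9}$$

By Bayes' rule, the $t$-th factor is the density in $x_t$ of $\mathcal N(y_t+Fk_{t+1},\Sigma_b)$, where

$$\Sigma_b=\Pi-F\Lambda F^\top=(\Pi^{-1}+A^\top W^{-1}A)^{-1}.$$

Since $\Sigma=F\Sigma F^\top+\Sigma_b$, the law $G(\cdot|z^n)$ is Gaussian with covariance blocks $\mathbf S_{ts}=F^{s-t}\Sigma$ for $s\ge t$.

Put $H_n=\mathbb H(z_1,\dots,z_n|x_0)\le\sum_{t=0}^n\mathbb E\,l_t$. As $h(X|z^n)=nh(w_0)-H_n$, for large $n$ in our sequence

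$$\mathcal D:=\mathbb E\ln\frac{P(X|z^n)}{G(X|z^n)}=H_n-\sum_{t=1}^{n-1}R_t+o(n)\le n\Delta.\tag{10}$$

We also need a filtering version of this bound. Define

$$\mathcal E_t^+=\mathbb E\ln\frac{P(x_t|z^t)}{\varphi_\Pi(e_t)},\qquad\mathcal E_t^-=\mathbb E\ln\frac{P(x_t|z^{t-1})}{\varphi_\Lambda(k_t)},$$

and put $\Delta_t=\mathcal E_t^+-\mathcal E_{t+1}^-$ and $\chi_t=\mathbb H(z_t|x_t,z^{t-1})$. These are finite because the messages have finite entropy. Lemma 3, applied given $z^t$, gives $0\le\mathcal E_{t+1}^-\le\mathcal E_t^+\le T\Delta_t$. Summing the identity

$$\mathbb H(z_t|z^{t-1})=\chi_t+\mathcal E_t^+-\mathcal E_t^-+\mathbb E\ell_t(x_t)$$

yields

$$\sum_{t=1}^{n-1}(\chi_t+\Delta_t)\le H_n-\sum_{t=1}^{n-1}R_t+o(n)\le n\Delta.$$

Write $\langle Z_t\rangle=\frac1{n-2}\sum_{t=2}^{n-1}\mathbb EZ_t$. Unless specified otherwise, time indices below lie in $\{2,\dots,n-1\}$. We have shown that

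$$\langle\chi_t+\Delta_t+\Delta_{t-1}\rangle\lesssim L,\qquad\langle\mathcal E_t^++\mathcal E_t^-\rangle\lesssim TL.\tag{11}$$

The distortion measure plays no further role, so we change coordinates to make $\Sigma=I$. Then $V=\operatorname{tr}J$, and both $J$ and $\Lambda^{-1}$ are at most $\Pi^{-1}\preceq\kappa I\preceq I$. From $\Lambda\preceq TW$ we get $A^\top W^{-1}A\preceq(T-1)\Pi^{-1}$ and $W^{-1}+J\preceq T\Pi^{-1}$. Hence

$$I\preceq\tau W,\qquad AA^\top\preceq\tau W,\qquad W^{-1}+J\preceq\tau I,\qquad A^\top W^{-1}A\preceq\Sigma_b^{-1}\preceq\tau I.\tag{12}$$

Since $FF^\top=I-\Sigma_b$, it follows that

$$\|F\|^2\le1-1/\tau,\qquad\sum_s\|\mathbf S_{ts}\|^2\le2\tau.\tag{13}$$

By (9) and (12), $\mathbf S^{-1}$ is block tridiagonal. Its interior diagonal blocks are $W^{-1}+J+A^\top W^{-1}A\preceq2\tau I$.

### Step 2: The size of the gradient

We claim that

$$\big\langle\big||\beta_t|^2-V\big|\big\rangle\lesssim\eta V.\tag{14}$$

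Write $\beta_t=\bar\beta_t-Je_t$, where $\bar\beta_t=\Lambda^{-1}(y_t-Ay_{t-1})$ is a function of $z^t$. Squaring $\Lambda^{-1}k_t=\Pi^{-1}e_t+\beta_t$ gives

$$|\beta_t|^2=Z_t-2\bar\beta_t^\top\Pi^{-1}e_t,\qquad Z_t=|\Lambda^{-1}k_t|^2-|\Pi^{-1}e_t|^2+2e_t^\top J\Pi^{-1}e_t.$$

The three terms of $Z_t$ are quadratic forms in $\Lambda^{-1/2}k_t$ or $\Pi^{-1/2}e_t$. Their matrices have norm at most $2\kappa$; for the last term use $\Pi^{1/2}J\Pi^{1/2}\preceq I$. Their traces sum to $V$. Lemma 2, (11) and (8) give

$$\langle|Z_t-V|\rangle\lesssim\kappa(\sqrt{pTL}+TL)\lesssim\eta V.$$

Since $\mathbb E[e_t|z^t]=0$, we have $\langle|\bar\beta_t|^2\rangle\le\langle|\beta_t|^2\rangle=\langle Z_t\rangle\lesssim V$. Cauchy–Schwarz and Lemma 2 now give

$$\langle|\bar\beta_t^\top\Pi^{-1}e_t|\rangle\lesssim\sqrt{\kappa V}\sqrt{TL}\le\eta V.$$

This proves (14).

### Step 3: Predicting $\ell_t(x_t)$ from a noisy sample

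Let $\sigma\ge1/\tau$, and let $g_t$ be $x_t$ plus $\mathcal N(0,\sigma I)$ noise independent of the source. We claim that there are functions $\hat\ell_t$ of $(g_t,z^t)$ with

$$\langle|\ell_t(x_t)-\hat\ell_t|\rangle\lesssim\sigma\tau L.\tag{15}$$

Let $G^+(\cdot|g_t)$ and $G^-(\cdot|g_t)$ be the posteriors under the priors $\mathcal N(y_t,\Pi)$ and $\mathcal N(Ay_{t-1},\Lambda)$. Put

$$\phi^+=\ln\frac{P(x_t|g_t,z^t)}{G^+(x_t|g_t)},\qquad\phi^-=\ln\frac{P(x_t|g_t,z^{t-1})}{G^-(x_t|g_t)}.$$

The variables $g_t$ and $z_t$ are independent given $(x_t,z^{t-1})$. Bayes' rule therefore gives, for a function $\hat\ell_t$ of $(g_t,z^t)$,

$$\ell_t(x_t)-\hat\ell_t=\ln P(z_t|x_t,z^{t-1})-\phi^++\phi^-.$$

Let $\psi_t$ be the function of Lemma 3 for $e_t$ given $z^t$, averaged over $z^t$. Put $\lambda=1+\sigma\tau$. By (12), the observation $Ae_t+\sqrt\lambda w$ is a degraded version of $g_t-y_t$. Likewise, $Ae_{t-1}+\sqrt\lambda w$ is a degraded version of $g_t-Ay_{t-1}$. The chain rule, data processing and Lemma 3 yield

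$$\mathbb E\phi^+\le\psi_t(0)-\psi_t(\lambda)\le\lambda\Delta_t,\qquad\mathbb E\phi^-\le\psi_{t-1}(1)-\psi_{t-1}(\lambda)\le\lambda\Delta_{t-1}.$$

A log-likelihood ratio $\phi$ satisfies $\mathbb E|\phi|\le\mathbb E\phi+2/e$. Also $\mathbb E|\ln P(z_t|x_t,z^{t-1})|=\chi_t$. Now (15) follows from (11).

### Step 4: Splitting the relative entropy

Put

$$m=1+\Big\lfloor\frac{3\ln\tau}{\ln\Theta}\Big\rfloor,\qquad K=\tau^{1/m}\le\Theta^{1/3},\qquad\sigma_j=K^{-j}.$$

Using noises independent of each other and of the source, define

$$\gamma=X+\nu,\quad\nu\sim\mathcal N(0,\mathbf S),\qquad g^{(m)}=X+\mathcal N(0,\tau^{-1}I),$$

$$g^{(j)}=g^{(j+1)}+\mathcal N\big(0,(\sigma_j-\sigma_{j+1})\mathbf S\big),\qquad0\le j<m.$$

Thus $g_t^{(j)}-x_t\sim\mathcal N(0,\sigma_jI)$. Extend $G$ to a joint law by giving $z^n$ its true distribution and adding the same noises to $X$.

Put $\mathcal H_t=(x_0,\dots,x_{t-1},\gamma,g^{(m)})$. The chain rule gives

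$$\mathcal D\ge\sum_{j=0}^{m-1}\mathcal D_j+\sum_{t=1}^n\delta_t,\tag{16}$$

where the nonnegative terms are

$$\mathcal D_j=\mathbb E\ln\frac{P(g^{(j+1)}|g^{(j)},\gamma,z^n)}{G(g^{(j+1)}|g^{(j)},\gamma,z^n)},\qquad\delta_t=\mathbb E\ln\frac{P(x_t|\mathcal H_t,z^n)}{G(x_t|\mathcal H_t,z^n)}.$$

Noisier copies drop out of the conditioning by the Markov property under both laws. By (10), $\langle\delta_t+\delta_{t+1}\rangle\lesssim L$.

Consider the scores

$$\varsigma_t=\nabla_{x_t}\ln G(X|\gamma,g^{(m)},z^n),\qquad\omega_t=\nabla_{x_t}\ln P(X|\gamma,g^{(m)},x_0).$$

By (9), the only factor of $G(X|z^n)/P(X|x_0)$ involving an interior $x_t$ is $e^{\ell_t(x_t)}$. Hence

$$\beta_t=\varsigma_t-\omega_t.\tag{17}$$

Both conditional laws are Gaussian. The first has the block tridiagonal precision $2\mathbf S^{-1}+\tau I$, whose $t$-th diagonal block is at most $5\tau I$. The corresponding block of the second is smaller by $J$.

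Under $P$, therefore, $\omega_t$ is centered Gaussian, has covariance at most $5\tau I$, and is independent of $\mathcal H_t$. Under $G$, the same is true of $\varsigma_t$, with independence from $(\mathcal H_t,z^n)$. Given $(\mathcal H_t,z^n)$, the vector $\varsigma_t$ depends only on $(x_t,x_{t+1})$. Lemma 2 and data processing show that, for any function $q$ of $(\mathcal H_t,z^n)$ with $|q|\le1$,

$$\mathbb E(q^\top\varsigma_t)^2\lesssim\tau(1+\delta_t+\delta_{t+1}).\tag{18}$$

If $q$ is a function of $\mathcal H_t$ alone, (17) then gives

$$\mathbb E(q^\top\beta_t)^2\lesssim\tau(1+\delta_t+\delta_{t+1}).\tag{19}$$

### Step 5: A perturbation that moves each $\ell_t$ separately

Define

$$\tilde\beta_t=\nabla\ell_t(\gamma_t)=\beta_t-J\nu_t,\qquad a_t=V^{-1/2}\tilde\beta_t\,\mathbf 1\{|\tilde\beta_t|^2\le9V\}.$$

The vector $a_t$ is a function of $(\gamma,z^t)$, and $|a_t|\le3$.

The variable $|J\nu_t|^2$ has mean at most $V$ and variance at most $2V$. Truncation requires $|\beta_t|^2>2V$ or $|J\nu_t|^2>2V$. By (14), its average probability is $O(\eta+1/V)=O(\eta)$. Also $\langle|\beta_t^\top J\nu_t|\rangle\lesssim\sqrt V$, by independence. Together with (14) and (8), these bounds give

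$$\langle|\beta_t^\top a_t-\sqrt V|\rangle\lesssim\eta\sqrt V.\tag{20}$$

Let $\theta_2,\dots,\theta_{n-1}$ be i.i.d. uniform on $[-1,1]$ and independent of everything else. Define the path $b$ by $b_t=\sum_s\theta_s\mathbf S_{ts}a_s$ for $1\le t\le n$. By (13),

$$\mathbb E|b_t|^2\le6\tau,\qquad\mathbb E\,b^\top\mathbf S^{-1}b\le3(n-2).\tag{21}$$

We claim that

$$\langle|\beta_t^\top b_t-\sqrt V\theta_t|\rangle\lesssim\eta\sqrt V.\tag{22}$$

The term $s=t$ is covered by (20). After averaging over $\theta$, the other terms contribute at most $(\sum_{s\ne t}(\beta_t^\top\mathbf S_{ts}a_s)^2)^{1/2}$.

For $s<t$, the vector $a_s$ is a function of $\mathcal H_t$. Thus (19) and (13) give

$$\Big\langle\sum_{s<t}(\beta_t^\top\mathbf S_{ts}a_s)^2\Big\rangle\lesssim\tau^2L.$$

For $s>t$, put $q_{st}=\mathbf S_{st}\beta_t/|\beta_t|$, with $q_{st}=0$ if $\beta_t=0$. This vector is a function of $\mathcal H_s$ and is independent of $\nu$. By (19) at time $s$,

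$$\mathbb E(q_{st}^\top\tilde\beta_s)^2\lesssim\|\mathbf S_{st}\|^2\,\tau(1+\delta_s+\delta_{s+1}).$$

Moreover, $|\beta_t^\top\mathbf S_{ts}a_s|\le V^{-1/2}|\beta_t|\,|q_{st}^\top\tilde\beta_s|$. Cauchy–Schwarz therefore gives

$$\Big\langle\Big(\sum_{s>t}(\beta_t^\top\mathbf S_{ts}a_s)^2\Big)^{1/2}\Big\rangle\lesssim\big\langle|\beta_t|^2/V\big\rangle^{1/2}\,\tau\sqrt L\lesssim\tau\sqrt L.$$

Since $\tau\sqrt L\le\eta\sqrt V$, this proves (22).

### Step 6: The intermediate scales

We show that

$$\mathcal D_j\ge(n-2)\big(\tfrac12\ln K-O(1)\big).\tag{23}$$

This is trivial if $K<2$, so assume $K\ge2$. Write $g=g^{(j)}$, $g'=g^{(j+1)}$, $\sigma=\sigma_j$ and $\sigma'=\sigma/K$. Put

$$\mathcal C=(g,\gamma,z^n),\qquad Y=g'+\sqrt\sigma\,b.$$

We bound $I(\theta;Y|\mathcal C)$ from both sides.

Under $G$, the covariance of $g'$ given $(\gamma,z^n)$ is at least $\mathbf S/2$. Observing $g$ adds precision $\mathbf S^{-1}/(\sigma-\sigma')$. So the Gaussian density $G_j(\cdot|\mathcal C)$ of $g'$ given $\mathcal C$ has precision at most $4\mathbf S^{-1}/\sigma$. Since $\theta$ is centered and independent of $(g',\mathcal C)$, (21) gives

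$$h(Y|\mathcal C)\le-\mathbb E\ln G_j(Y|\mathcal C)\le-\mathbb E\ln G_j(g'|\mathcal C)+6(n-2).$$

The path $b$ is a function of $(\theta,\mathcal C)$, so $h(Y|\theta,\mathcal C)=h(g'|\mathcal C)$. Therefore

$$I(\theta;Y|\mathcal C)\le\mathcal D_j+6(n-2).\tag{24}$$

For the lower bound, take $\hat\ell_t$ from Step 3 and estimate $\theta_t$ by

$$\hat\theta_t=\frac{\ell_t(Y_t)-\hat\ell_t+\sigma'V/2}{\sqrt{\sigma V}}.$$

This is a function of $(Y,\mathcal C)$. The noise $\xi_t=g_t'-x_t\sim\mathcal N(0,\sigma'I)$ is independent of $(\beta_t,b_t)$. Expanding the quadratic $\ell_t$ around $x_t$ gives

$$\begin{aligned}\sqrt{\sigma V}(\hat\theta_t-\theta_t)={}&(\ell_t(x_t)-\hat\ell_t)+\sqrt\sigma(\beta_t^\top b_t-\sqrt V\theta_t)+\beta_t^\top\xi_t\\&-\tfrac12(\xi_t^\top J\xi_t-\sigma'V)-\sqrt\sigma\,\xi_t^\top Jb_t-\tfrac\sigma2b_t^\top Jb_t.\end{aligned}$$

By (15), (22), (14) and (21), the average absolute values of these six terms are at most constant multiples of

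$$\sigma\tau L,\qquad\eta\sqrt{\sigma V},\qquad\sqrt{\sigma'V},\qquad\sigma'\sqrt V,\qquad\sqrt{\sigma\sigma'\tau},\qquad\sigma\tau.$$

Using $\sigma\le1$, $\tau^2\le V/\Theta$ and $L\le\Theta^{1/3}$, we obtain

$$\langle|\hat\theta_t-\theta_t|\rangle\lesssim L\Theta^{-1/2}+K^{-1/2}\lesssim K^{-1/2}.$$

Every real random variable $Z$ satisfies $h(Z)\le\ln(2e\mathbb E|Z|)$. By independence of the $\theta_t$ and Jensen's inequality,

$$I(\theta;Y|\mathcal C)\ge\sum_t\big[\ln2-\ln(2e\,\mathbb E|\theta_t-\hat\theta_t|)\big]\ge(n-2)\big(\tfrac12\ln K-O(1)\big).$$

With (24), this proves (23).

### Step 7: The finest scale

Let $\imath_t=-\ln P(z_t|\mathcal H_t)$. The law $\mu=P_{x_t|\mathcal H_t}$ is a nondegenerate Gaussian with covariance at most $I/\tau$. Given $\mathcal H_t$, causality makes $z_t$ a function of $x_t$. Hence $P_{x_t|\mathcal H_t,z_t}$ is $\mu$ conditioned on a cell of measure $e^{-\imath_t}$.

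By Step 4, $G_{x_t|\mathcal H_t,z^n}$ is Gaussian with covariance at least $I/(5\tau)$. Average it over the true conditional law of $(z_{t+1},\dots,z_n)$ given $(\mathcal H_t,z_t)$. Joint convexity of relative entropy and Lemma 4 give

$$\delta_t\ge\tfrac12\mathbb E\ln^+\imath_t-O(1).\tag{25}$$

It remains to show that $\imath_t$ is rarely below $\imath_*=V/(1620\tau)$. By (17), at least one of the following events occurs:

$$a_t^\top\beta_t\le\tfrac23\sqrt V,\qquad|a_t^\top\varsigma_t|\ge\tfrac13\sqrt V,\qquad|a_t^\top\omega_t|\ge\tfrac13\sqrt V.$$

By (20), (18) and (8), the first two have average probability $O(\eta)$.

Given $(\mathcal H_t,z_t)$, the vector $a_t$ is fixed, and the law of $\omega_t$ has density at most $e^{\imath_t}$ with respect to its Gaussian law. Under that Gaussian law, $a_t^\top\omega_t$ has variance at most $45\tau$. Thus

$$P\big(\imath_t\le\imath_*,\ |a_t^\top\omega_t|\ge\tfrac13\sqrt V\big)\le2e^{\imath_*-V/(810\tau)}=2e^{-\imath_*}\lesssim\tau/V\le\eta.$$

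So $\langle\mathbf 1\{\imath_t\le\imath_*\}\rangle\lesssim1/L$. Since $\ln^+\imath_*\le L$, (25) gives

$$\langle\delta_t\rangle\ge\tfrac12\ln(V/\tau)-O(1).\tag{26}$$

Combine (10), (16), (23) and (26), and let $n\to\infty$ along the chosen sequence. As $K^m=\tau$,

$$\Delta\ge\tfrac m2\ln K+\tfrac12\ln(V/\tau)-O(m)=\tfrac12\ln V-O(m).$$

Finally, $V\ge\Theta>1$ gives $\ln(1+V)\le\ln V+\ln2$. Letting $\Delta\downarrow\Gamma(D)$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

If $r=0$, then $A=A_c$ is stable and $y_t=0$ suffices. Assume $r\ge1$. We first realize (2) with shared randomness, and then remove the randomness.

*Quantizer.* Independently at each time, the terminals share a Gamma$(r/2+1,1)$ variable $\rho_t$ and an independent unit-intensity Poisson process $\{(U_i,S_i)\}$ on $\mathbb R^r\times\mathbb R_+$. Let $\mathrm{vol}_t$ be the volume of a ball of radius $\sqrt{2\rho_t}$.

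Among the points with $|U_i-Mk_t|^2\le2\rho_t$, the encoder selects the one with least $S_i$. Call it $(u_t,s_t)$. Given the source, the past and $\rho_t$, the error $v_t=u_t-Mk_t$ is uniform on the ball, and $\mathrm{vol}_ts_t$ is exponential with mean one. The joint density of $(v_t,\rho_t)$ is

$$(2\pi)^{-r/2}e^{-\rho}\,\mathbf 1\{|v|^2\le2\rho\}.$$

Hence $v_t\sim\mathcal N(0,I_r)$, and $\rho_t-|v_t|^2/2$ is an independent exponential variable of mean one. These pairs are i.i.d. and independent of the source, so (2) is realized exactly.

*Initialization.* Share $x_0'\sim\mathcal N(0,2\Pi)$, encode $x_t+A^tx_0'$, and subtract $A^tx_0'$ at the decoder. We may thus assume that $\operatorname{Cov}(x_0)\succ\Pi$. At time zero use the same quantizer with $y_{-1}=0$ and $M_0^\top M_0=\Pi^{-1}-\operatorname{Cov}(x_0)^{-1}$. Then $e_0\sim\mathcal N(0,\Pi)$. The process $e_t$ is stationary, and it is ergodic by Lemma 1.

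*Entropy coding.* Fix a window length $m$. Let $q_t$ be the conditional density of $u_t$ given $u_{t-m+1}^{t-1}$ and $\rho_{t-m+1}^t$. At times $t<m$, condition on $\rho_t$ only; these steps have finite expected length and do not affect the rate. Following [15], assign to point $i$ the weight

$$\pi_i=\mathrm{vol}_t\,q_t(U_i)\,e^{-\mathrm{vol}_tS_i},\qquad Z_t=\sum_i\pi_i.$$

Campbell's formula gives $\mathbb EZ_t=1$. A Shannon code for $(\pi_i/Z_t)$ describes the selected point with length at most

$$\bar l_t=-\ln(\mathrm{vol}_t\,q_t(u_t))+\mathrm{vol}_ts_t+\ln Z_t+\ln2.$$

Since $\mathbb E\ln\mathrm{vol}_t=h(v_1|\rho_1)$, for $t\ge m$ we have

$$\mathbb E\bar l_t\le I_m+1+\ln2,\qquad I_m=h(u_m|u_1^{m-1},\rho_1^m)-h(v_1|\rho_1).$$

By stationarity, $I_m$ is nonincreasing. Future radii are independent of the past, so

$$I_m\le\frac1mh(u_1^m|\rho_1^m)-h(v_1|\rho_1)=R+\frac1mh(\rho_1^m|u_1^m)-1.\tag{27}$$

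The equality uses $h(u_1)-h(v_1)=R$ and $h(\rho_1|v_1)=1$.

Given $u_1^m$, the vector $v_t$ is Gaussian with covariance $Q=M\Sigma_{m-t}M^\top$. Its conditional mean has covariance $I-Q$. Consequently,

$$\mathbb E\operatorname{Var}(\rho_t|u_1^m)=1+\operatorname{tr}(Q(I-Q))+\tfrac12\operatorname{tr}Q^2\le1+\operatorname{tr}(J\Sigma_{m-t}).$$

Subadditivity and the Gaussian maximum-entropy bound in (27) give, for $t\ge m$,

$$\mathbb E\bar l_t\le R+\frac1{2m}\sum_{j=0}^{m-1}\ln\big(1+\operatorname{tr}(J\Sigma_j)\big)+\frac12\ln(8\pi e).\tag{28}$$

*Removing the shared randomness.* The sequence $(\bar l_t)_{t\ge m}$ is stationary and nonnegative. It is also square integrable. Indeed,

$$-\ln q_t(u_t)\le-\ln\varphi_I(u_t)+\ln^+\frac{\varphi_I(u_t)}{q_t(u_t)}.$$

The last term and $\ln^+Z_t$ have exponential tails by Markov's inequality, and the remaining terms have finite second moments.

By the ergodic theorem, the time averages of $\bar l_t$ converge almost surely to a variable $\bar l$ whose mean satisfies (28). The time averages of $|e_t|^2$ converge to $\operatorname{tr}\Pi\le D$. The $L^2$ maximal ergodic inequality dominates both sequences of averages. Their conditional expectations given the entire shared randomness $\Omega$ therefore converge almost surely to $\mathbb E[\bar l|\Omega]$ and $\operatorname{tr}\Pi$.

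Fix a value of $\Omega$ for which both limits hold and $\mathbb E[\bar l|\Omega]\le\mathbb E\bar l$. Since $\Omega$ is independent of the source, this gives an admissible deterministic code with rate bounded by (28). Letting $m\to\infty$ proves the theorem.

For $m=1$, the codebooks depend only on $\Omega$ and $t$. Since $\Sigma_0=\Pi$, this proves Remark 1. ∎

## Appendix D: Proof of Theorem 3

Let $f(s)=\frac12\ln(a^2+1/s)$, so that $R=pf(d)$. Choose $d_0$ so that the sequence $d_{j+1}=a^2d_j+1$ satisfies $\frac1m\sum_{j=0}^{m-1}d_j=d$.

The increments $a^{2j}(d_1-d_0)$ have a common sign, and $d_m-d_0=m\epsilon\lambda$. Since $m\epsilon\le1/4$, we have $\lambda\le4d/3$ and $d_m-d_0\le d/3$. The sequence is thus nondecreasing, with $d_j\ge2d/3$.

Apply Theorem 2 to the subsampled source $(x_{im})_{i\ge0}$ at distortion $pd_0$. Its covariances are $\Pi=d_0I$ and $\Lambda=d_mI$, and its effective dimension is at most $\operatorname{tr}(J\Pi)\le p$. Between transmissions, send nothing and put $y_{im+j}=a^jy_{im}$. The average distortion is at most $pd$. Since $\frac12\ln(d_m/d_0)=\sum_{j<m}f(d_j)$,

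$$R^{\rm op}_{\rm ZD}(D)\le\frac pm\sum_{j=0}^{m-1}f(d_j)+\frac1m\Big(\frac12\ln(1+p)+c_0\Big).$$

For $s\ge2d/3$,

$$f''(s)\le\frac1{s^2(a^2s+1)}\le\frac{27}{8d^2\lambda}.$$

The variance of $d_0,\dots,d_{m-1}$ is at most $(m\epsilon\lambda)^2/4$. Taylor's theorem therefore gives

$$\frac pm\sum_{j=0}^{m-1}f(d_j)-pf(d)\le\frac{27}{64}\,\frac{pm^2\epsilon^2\lambda}{d^2}\le\frac34m^2\Theta.$$

This proves (6).

For the last claim, take $m=\lceil\ln(1+p)\rceil$. If $m\epsilon\le1/4$, then (6) gives $\Gamma(D)\le5/4+c_0<4$. Otherwise (5) gives $V\le p/\lambda=\Theta/\epsilon^2\le16$, and Theorem 2 gives $\Gamma(D)\le\frac12\ln17+c_0<4$. ∎
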